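\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\top}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\newcommand{\fro}[1]{\lVert #1 \rVert_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{One Space for All Embedding Models:\\
Oblivious Procrustes Alignment with Logarithmic Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal Procrustes alignment makes two embedding models compatible, but it needs access to both, and each new pair needs a new transformation.
We ask whether a model can instead be transformed once, in isolation, and then be aligned with any other model almost as well as if the two had been fitted to each other.
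We prove that it can, if the models share a random seed.
An explicit rule assigns to every $D$-dimensional embedding an orthogonal matrix such that, for every pair of embeddings, the expected alignment error is $O(\log D)$ times the optimal Procrustes error.
The factor does not depend on the number of objects, the number of models, or their spectra.
With $k \ge 2$ spare coordinates, the guarantee holds in root mean square with factor $O(\log(2 + D/k))$.
For well-conditioned embeddings, the best possible root-mean-square factor is $\Theta(\sqrt{\log(2+D/k)})$.
The lower bound also applies to methods that see all models at once.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Search engines, recommender systems and classifiers exchange information through learned vectors.
Training usually determines these vectors only up to an orthogonal transformation, so two models can agree about the data and still use unrelated coordinates.
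\citet{maystre} show that a single orthogonal map repairs the mismatch whenever the two models have similar dot products.
That map belongs to the pair, and many systems involve more than a pair.
\begin{description}
\item[Long version histories.]
Vectors written by any past version of a model may be compared with those of any later version.
\item[Many encoders.]
An index that serves several encoders should store each document in one coordinate system.
\item[Independent providers.]
A model may be released before the models it will be combined with exist.
\end{description}
The usual remedy is to align every model to a fixed reference.
This can ruin the agreement between two nearly identical models.
Take one-dimensional embeddings of two objects, with reference $(1,0)$.
The models $(\varepsilon, 1)$ and $(-\varepsilon, 1)$ are at distance $2\varepsilon$.
After alignment they become $(\varepsilon, 1)$ and $(\varepsilon, -1)$, at distance $2$.

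\citet{maystre} close by proposing an \emph{alignment layer} that would make interoperability a routine part of representation learning.
We study a demanding version of this proposal.
The layer sees only one model, must keep its geometry exactly, and must compete with the best transformation for every pair.
How much does such a layer have to lose?

The loss turns out to be at most logarithmic in the dimension.
Each model raises its singular values to a power of order $\log D$, solves a Procrustes problem against a shared Gaussian matrix, and applies the resulting isometry to its original vectors.
The Gaussian matrix carries no information about any model.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, bounds the distortion of this layer for arbitrary embeddings.
We also study how distortion trades off against the number $k$ of coordinates added to the shared space, and we find the exact order of this trade-off for well-conditioned embeddings.
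Table~\ref{tab:summary} collects the results.
The paper is theoretical, and we have not optimized constants.

\begin{table}[h]
\centering
\caption{Alignment error divided by the optimal pairwise error, with $L = \log(2 + D/(k+1))$.
Lower bounds assume at least $2D+k+1$ objects.}
\label{tab:summary}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
Spare coordinates & Guarantee & All embeddings & Well-conditioned \\
\midrule
any $k$ & deterministic & $\infty$ & $\infty$ \\
$k = 0$ & mean & $O(\log D)$ & $O(\sqrt{\log D})$ \\
$k \le 1$ & root mean square & $\infty$ & $\infty$ \\
$k \ge 2$ & root mean square & $\Omega(\sqrt{L})$ and $O(L)$ & $\Theta(\sqrt{L})$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Preliminaries and notation}

An embedding is a matrix $X \in \R^{D \times N}$ whose columns represent $N \ge D$ objects.
All models embed the same objects in the same order, and models of smaller dimension are padded with zeros.
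The singular values of $X$ are $\sigma_1 \ge \dots \ge \sigma_D$, and $X$ is \emph{whitened} if $XX^\Tr = I$.
With $\mathcal{O}_D$ the orthogonal group, the Procrustes distance is
\[
d(X,Y) \doteq \min_{Q \in \mathcal{O}_D} \fro{QX - Y}.
\]
A minimizer is any $Q$ that makes $QXY^\Tr$ symmetric positive semidefinite \citep{schoenemann}.

Let $M = D + k$.
An \emph{alignment layer} assigns to each $X$ a matrix $U_X \in \R^{M \times D}$ with orthonormal columns, and outputs $\Phi(X) \doteq U_X X$.
The matrix $U_X$ may depend only on $X$ and on a shared random seed.
It preserves all dot products, and for $k = 0$ it is an orthogonal matrix.
The matrix $U_Y^\Tr U_X$ is a contraction, hence a convex combination of orthogonal matrices, so that $\fro{\Phi(X) - \Phi(Y)} \ge d(X,Y)$ always.
The layer has \emph{mean distortion} at most $K$ if $\E \fro{\Phi(X) - \Phi(Y)} \le K d(X,Y)$ for all $X,Y$.
It has \emph{root-mean-square (RMS) distortion} at most $K$ if $\E \fro{\Phi(X) - \Phi(Y)}^2 \le K^2 d(X,Y)^2$ for all $X, Y$.
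Expectations are over the seed, and the embeddings are fixed independently of it.

Our layer is Algorithm~\ref{alg:layer}.
We write $L \doteq \log(2 + D/(k+1))$.
The letters $C, c$ denote positive universal constants that may change from line to line.

\begin{algorithm}[t]
\caption{Oblivious Procrustes alignment}
\label{alg:layer}
\begin{algorithmic}[1]
\Require $X \in \R^{D \times N}$; shared exponent $p$; shared $G \in \R^{M \times N}$ with independent $\mathcal{N}(0,1)$ entries
\Ensure $U_X \in \R^{M \times D}$ with $U_X^\Tr U_X = I$
\State $W \gets G X^\Tr (XX^\Tr)^{(p-1)/2}$
\State $O_1 S O_2^\Tr \gets$ thin singular value decomposition of $W$
\State $U_X \gets O_1 O_2^\Tr$
\end{algorithmic}
\end{algorithm}

\section{Related work}
\label{sec:relwork}

\paragraph{Procrustes bounds for two models.}
\citet{tu} and \citet{arias} bound the Procrustes distance by the distance between Gram matrices.
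The inequality
\begin{equation}
\label{eq:gram}
d(X,Y)^2 \le \sqrt{2D}\, \fro{X^\Tr X - Y^\Tr Y}
\end{equation}
is Theorem~1 of \citet{maystre}, who show that it is tight; see also \citet[Lemma~4]{tian}.
In all these results the transformation depends on both embeddings.

\paragraph{Shared spaces for many models.}
Generalized Procrustes analysis \citep{gower} fits a consensus to a given collection of configurations.
\citet{achara} and \citet{saha} use it to build shared spaces for neural representations.
It needs the collection in advance and minimizes a total error, which leaves the ratio for a close pair uncontrolled.
Relative representations \citep{moschella} are computed by each model separately from shared anchor objects, but they change the geometry.

\paragraph{Canonical forms and orbit spaces.}
\citet{dym} show that continuous canonicalization is impossible for common groups, including rotations.
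The map $X \mapsto \lvert X \rvert \doteq (X^\Tr X)^{1/2}$ satisfies
\begin{equation}
\label{eq:ay}
\fro{\lvert X \rvert - \lvert Y \rvert} \le \sqrt{2}\, d(X,Y)
\end{equation}
\citep{araki,balan}.
For $N \ge 2$, no embedding of the metric $d$ into a Hilbert space has distortion below $\sqrt2$ \citep[Proposition~17]{blumsmith}.
This map is an alignment layer, but it uses one coordinate for each of the $N$ objects.

\paragraph{Gaussian rounding.}
For $D = M = 1$, Algorithm~\ref{alg:layer} is the hyperplane rounding of \citet{goemans}.
\citet{bandeira} round a semidefinite relaxation over $\mathcal{O}_D$ by taking polar factors of Gaussian projections, and our construction borrows this step.
Their analysis preserves a constant fraction of a total correlation, which does not control small distances.
Max filtering \citep{cahill} also aligns data to random templates, but it keeps the optimal value and discards the transformation.

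\paragraph{Memoryless allocation.}
If embeddings are coordinate subspaces and isometries may only relabel coordinates, our problem becomes that of placing a set of $D$ items in $M$ slots so that similar sets get similar placements.
At load $1 - \varepsilon$, \citet{berger} move $O(\log \varepsilon^{-1})$ items per update in expectation, and \citet{kuszmaul} proves a lower bound of $\Omega(\log \varepsilon^{-1} / \log\log \varepsilon^{-1})$.
Our lower bound uses the same inputs but must handle arbitrary isometries.

\section{Upper bounds on the distortion}
\label{sec:upper}

Our main theorem makes no assumption on the two embeddings.

\begin{theorem}
\label{thm:main}
Run Algorithm~\ref{alg:layer} with $p$ the smallest odd integer that is at least $64 + \log(M/(k+1))$.
Then, for all $X, Y \in \R^{D \times N}$,
\begin{align*}
\E \fro{\Phi(X) - \Phi(Y)} &\le C L \, d(X,Y) && \text{if } k = 0, \\
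\big(\E \fro{\Phi(X) - \Phi(Y)}^2\big)^{1/2} &\le C L \, d(X,Y) && \text{if } k \ge 2.
\end{align*}
\end{theorem}

\begin{proof}[Proof (sketch)]
We differentiate the layer along a shortest path from $X$ to $Y$.
A nearly square Gaussian matrix has condition number of order $M/(k+1)$, and a worst-case perturbation bound for its polar factor loses that much.
Two observations avoid the loss.
First, by operator monotonicity, the singular values of $X$ can be replaced by those of $W$ to the power $1/p$ at the cost of the $p$th root of the condition number, which is a constant.
Second, by symmetry it is enough to perturb the singular values, or one or two entries at a time.
For the latter, two leave-one-out resolvents nearly cancel and leave an integral of $du/u$.
For $k=0$ the layer also has jumps, whose expected total size is $O(d(X,Y))$.
Appendix~\ref{app:main} contains the complete argument.
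\end{proof}

Thus the optimal transformation from $X$ to $Y$ can be replaced by a product $U_Y^\Tr U_X$ whose factors are computed separately.
A new model can join at any time, and no stored vector has to change.
Enlarging the dimension by any fixed percentage (and by at least two) makes the distortion a constant.
The bound improves when one of the two embeddings is well conditioned.

\begin{theorem}
\label{thm:cond}
Run Algorithm~\ref{alg:layer} with $p = 0$, and let $X, Y$ have rank $D$.
Then both bounds of Theorem~\ref{thm:main} hold with $L$ replaced by $\sqrt{L}\, \sigma_1(X)/\sigma_D(X)$.
\end{theorem}

With more spare coordinates, the distortion approaches $\sqrt{2}$ for all pairs simultaneously.

\begin{theorem}
\label{thm:wide}
Let $\varepsilon, \delta \in (0,1)$, and run Algorithm~\ref{alg:layer} with $p = 1$ and $M \ge C \varepsilon^{-2} (D + \log(T/\delta))$.
For any $X_1, \dots, X_T \in \R^{D \times N}$, with probability at least $1 - \delta$,
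\[
\fro{\Phi(X_a) - \Phi(X_b)} \le (\sqrt{2} + \varepsilon)\, d(X_a, X_b) \quad \text{for all } a, b.
\]
\end{theorem}

The constant $\sqrt2$ is optimal by the result of \citet{blumsmith}, because Hilbert-space distortion is determined by finite subsets.
Theorems~\ref{thm:cond} and~\ref{thm:wide} are proved in Appendix~\ref{app:other}.

In practice, $U_X$ would be computed from a sample of objects and then applied to new ones.
The guarantee carries over to this setting.

\begin{corollary}
\label{cor:sample}
Let $(x,y)$ be the unit-norm embeddings of a random object under two models, and let the columns of $X, Y$ be $N$ further independent copies of $(x,y)$.
For $k \ge 2$, the layer of Theorem~\ref{thm:main} satisfies
\[
\E \nrm{U_X x - U_Y y}^2 \le C L^2 \min_{Q \in \mathcal{O}_D} \E \nrm{Qx - y}^2 + 2 \sqrt{D/N},
\]
where the expectation on the left includes the sample.
\end{corollary}

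\begin{proof}
Let $\Delta = YX^\Tr/N - \E[yx^\Tr]$, so that $\E \fro{\Delta}^2 \le 1/N$.
Given the sample and the seed, the mean squared error on a new object is $\fro{\Phi(X) - \Phi(Y)}^2/N + 2 \langle U_Y^\Tr U_X, \Delta \rangle$.
The second term is at most $2\sqrt{D} \fro{\Delta}$.
For the first, use Theorem~\ref{thm:main} and $\E\, d(X,Y)^2 \le N \min_Q \E \nrm{Qx - y}^2$.
\end{proof}

\paragraph{Comparison to prior work.}
Suppose that $\fro{X^\Tr X - Y^\Tr Y} \le \varepsilon$.
Together with~\eqref{eq:gram}, Theorem~\ref{thm:main} gives an expected error of $O(L D^{1/4} \sqrt{\varepsilon})$.
This is the bound of \citet{maystre} up to the factor $O(L)$, obtained without either model seeing the other.
Because we compete with $d(X,Y)$ itself, every other bound on the Procrustes distance transfers in the same way.
Compared with~\eqref{eq:ay}, the dimension of the shared space drops from $N$ to $O(D)$ at constant distortion, and to exactly $D$ at logarithmic mean distortion.

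\section{Lower bounds on the distortion}
\label{sec:lower}

Some loss is inherent in using a shared space, however that space is computed.

\begin{theorem}
\label{thm:lower}
Let $N \ge 2D$ and $k \ge 0$.
There is a finite family of whitened embeddings, and a set of pairs from it with $d(X,Y) = \sqrt2$, such that every choice of isometries $U_X \in \R^{M \times D}$ satisfies
\[
\operatorname*{average}_{\text{pairs}} \frac{\fro{U_X X - U_Y Y}^2}{d(X,Y)^2} \ge 1 + \frac{1}{768} \log_2 \frac{D}{12(k+1)}.
\]
Consequently, every alignment layer has RMS distortion at least $c\sqrt{L}$ on whitened embeddings.
\end{theorem}

\begin{proof}[Proof (sketch)]
We use coordinate subspaces.
A sum of four aligned embeddings that involve $D + \ell$ coordinates has a kernel of dimension at least $\ell - k$ on those coordinates.
On this kernel, certain second differences of the alignment cannot be small.
Each dyadic scale $\ell$ between $2k$ and $D/3$ then adds a constant to the cost of exchanging one coordinate.
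See Appendix~\ref{app:lower}.
\end{proof}

Theorem~\ref{thm:lower} matches Theorem~\ref{thm:cond} for every $k \ge 2$.
It also applies to generalized Procrustes analysis.
The next result shows that the seed and the condition $k \ge 2$ are both needed.
Its first part is a version, with spare coordinates, of the obstruction found by \citet{dym}.

\begin{proposition}
\label{prop:top}
A deterministic layer with finite distortion has $M \ge N$.
If $N \ge D + 2$, a randomized layer with finite RMS distortion has $k \ge 2$.
Both claims hold already for whitened embeddings.
\end{proposition}

\section{Conclusion \& future work}

A shared list of objects and a shared seed are enough to place any number of embedding models in one coordinate system.
Each model keeps its geometry, and the expected error for each pair is within a logarithmic factor of the optimum.

Two gaps remain.
For arbitrary spectra, we have only located the optimal RMS distortion between $\sqrt{L}$ and $L$.
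Also, our lower bound concerns squared errors, so it does not exclude constant mean distortion.
On the practical side, we have not tested the layer on trained models, and our guarantees do not cover models whose training depends on the seed.

\appendix
\section{Proofs}

Section~\ref{app:tools} collects basic facts.
Sections~\ref{app:main} and~\ref{app:other} prove the upper bounds, and Section~\ref{app:lower} proves the lower bounds.

\subsection{Basic facts}
\label{app:tools}

\paragraph{Reduction to a segment.}
Write $W = UH$, with $U = U_X$ and $H = (W^\Tr W)^{1/2}$.
For fixed $X$, almost surely $\rank W = \rank X$.
In that case the equation $W = UH$ determines $U$ on the column space of $X$, and hence determines $\Phi(X)$.
It follows that $\Phi(QX) = \Phi(X)$ for $Q \in \mathcal{O}_D$.
For $p \ge 1$ it also follows that $\Phi$ is continuous at $X$, since every limit point of $U_{X'}$ as $X' \to X$ solves $W = UH$.

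By Fatou's lemma, it is enough to prove Theorem~\ref{thm:main} for $X, Y$ of rank $D$.
We may also assume that $XY^\Tr$ is symmetric positive semidefinite.
The segment $X_s = (1-s)X + sY$ then has length $d(X,Y)$.
It has rank $D$ throughout, because $X_s X_s^\Tr \succeq (1-s)^2 XX^\Tr + s^2 YY^\Tr$.
Moreover, $\dot X_s X_s^\Tr$ is symmetric.

\paragraph{Derivative of the polar factor.}
Let $W = \sum_{a \le D} h_a \xi_a \eta_a^\Tr$ be a singular value decomposition with $h_1 \ge \dots \ge h_D > 0$.
Extend $(\xi_a)$ to an orthonormal basis of $\R^M$, and set $h_a = 0$ for $a > D$.
For a perturbation $\dot W = E$, let $E_{ab} = \xi_a^\Tr E \eta_b$, with $E_{ab} = 0$ when $b > D$.
The matrix $\Omega = U^\Tr \dot U$ is antisymmetric.
Differentiating $W = UH$ gives $\Omega H + H \Omega = U^\Tr E - E^\Tr U$ and $(I - UU^\Tr) \dot U H = (I - UU^\Tr) E$.
Therefore
\begin{equation}
\label{eq:polar}
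\xi_a^\Tr \dot U \eta_b = \frac{E_{ab} - E_{ba}}{h_a + h_b}, \qquad a \le M,\ b \le D.
\end{equation}

\paragraph{Gaussian matrices.}
Let $s_+$ and $s_-$ be the largest and smallest singular values of a standard Gaussian $M \times n$ matrix, $n \le M$.
Then $\E s_+ \le 2\sqrt{M}$, and with probability at least $1 - 2e^{-t^2/2}$ both lie within $\sqrt{n} + t$ of $\sqrt{M}$ \citep[Theorem~II.13]{davidson}.
For $n = D$,
\begin{equation}
\label{eq:tail}
\Pr\Big[ s_- \le \varepsilon \frac{k+1}{e\sqrt{M}} \Big] \le \varepsilon^{k+1}.
\end{equation}
For $D \ge 2$ this follows from \citet[Proposition~A.3]{halko}.
For $D = 1$ it follows by bounding the Gaussian density by its maximum.

Let $\gamma \ge 0$ be any random variable with $\E \gamma \le 2\sqrt{M}$.
By~\eqref{eq:tail}, $\E s_-^{-1/2} \le 2 (e\sqrt{M}/(k+1))^{1/2}$.
The Cauchy--Schwarz inequality gives $\E (\gamma/s_-)^{1/4} \le (8eM/(k+1))^{1/4}$.
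For the exponent $p$ of Theorem~\ref{thm:main}, Jensen's inequality then yields
\begin{equation}
\label{eq:cond}
\E (\gamma / s_-)^{16/p} \le (8eM/(k+1))^{16/p} \le C.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In this section $p$ is as in Theorem~\ref{thm:main}, so $p \le CL$, and either $k = 0$ or $k \ge 2$.
The main work is a bound on the derivative of the layer.

\begin{lemma}
\label{lem:local}
Let $X$ have rank $D$.
There is a random weight $w \in (0,1]$ with $\E w^{-1} \le C$, equal to $1$ if $k \ge 2$, such that the derivative $\dot U$ of $U_X$ in any direction $Z \in \R^{D \times N}$ satisfies
\[
\mathcal{Q}(Z) \doteq \E \big[ w \fro{\dot U X}^2 \big] \le C p^2 \fro{Z}^2.
\]
If $ZX^\Tr = 0$, then $\mathcal{Q}(Z) \le C p \fro{Z}^2$.
\end{lemma}

\begin{proof}
If $M = 1$ then $\dot U = 0$, so let $M \ge 2$.
By orthogonal invariance we may take $X = [\Sigma \;\; 0]$ with $\Sigma = \operatorname{diag}(\sigma_i)$.
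Let $g_1, \dots, g_N$ be the columns of $G$, and let $\Gamma = [g_1 \cdots g_D]$ have extreme singular values $s_\pm$.
Put $\lambda_i = \sigma_i^p$ for $i \le D$ and $\lambda_i = 0$ for $i > D$.
Then $W = \Gamma \Sigma^p$ has columns $\lambda_i g_i$.
For $k = 0$, we take
\[
w = (1 + \omega)^{-1/3}, \qquad \omega = \fro{\Gamma^{-1}}^2 / D.
\]

\emph{Step 1: replacing $\Sigma$ by $H^{1/p}$.}
We have $s_-^2 \Sigma^{2p} \preceq H^2 \preceq s_+^2 \Sigma^{2p}$.
The function $t^{1/p}$ is operator monotone (the L\"owner--Heinz inequality), so $s_-^{2/p} \Sigma^2 \preceq H^{2/p} \preceq s_+^{2/p} \Sigma^2$.
Define a seminorm by
\[
\nu(E)^2 = \sum_{a \ne b} E_{ab}^2 \max(h_a, h_b)^{2/p - 2} \qquad (a \le M,\ b \le D).
\]
By~\eqref{eq:polar},
\begin{equation}
\label{eq:nu}
\fro{\dot U X}^2 \le s_-^{-2/p} \fro{\dot U H^{1/p}}^2 \le 4 s_-^{-2/p} \nu(\dot W)^2.
\end{equation}
If $E = WS$ for a $D \times D$ matrix $S$, then $E_{ab} = h_a \eta_a^\Tr S \eta_b$ for $a \le D$, and $E_{ab} = 0$ otherwise.
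Hence $\nu(WS)^2 \le \fro{H^{1/p} S}^2 \le s_+^{2/p} \fro{\Sigma S}^2$.
For deterministic $S$, \eqref{eq:cond} gives
\begin{equation}
\label{eq:inside}
\E \big[ s_-^{-2/p} \nu(WS)^2 \big] \le C \fro{\Sigma S}^2.
\end{equation}
In Steps 2--4 we prove a companion estimate.
For $i \le D$ and $i < j \le N$,
\begin{equation}
\label{eq:rankone}
\E \big[ w\, s_-^{-2/p} \nu(\lambda_i g_j e_i^\Tr)^2 \big] \le C \sigma_i^2 (1 + \Lambda_{ij}),
\qquad \Lambda_{ij} \doteq \min\{ p,\ 2\log(\lambda_i/\lambda_j) \},
\end{equation}
where $\Lambda_{ij} = p$ for $j > D$.

\emph{Step 2: a resolvent integral.}
Let $x = \lambda_i g_j$ and $R(t) = (WW^\Tr + tI)^{-1}$ for $t>0$.
Define $R_i$ in the same way with column $i$ of $W$ deleted, and $R_{ij}$ with columns $i$ and $j$ deleted (so $R_{ij} = R_i$ if $j > D$).
Put
\[
u(t) = x^\Tr R(t) x, \qquad v(t) = \lambda_i^2 g_i^\Tr R_i(t) g_i, \qquad t_0 = h_{M-1}^2.
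\]
For $a \ne b$, the number $m = \max(h_a,h_b)^2$ is at least $t_0$, and
\[
m^{1/p - 1} \le \int_m^\infty t^{1/p - 2}\, dt \le 8 \int_{t_0}^\infty \frac{t^{1 + 1/p}}{(h_a^2 + t)^2 (h_b^2 + t)}\, dt.
\]
We multiply by $(\xi_a^\Tr x)^2 (\eta_b^\Tr e_i)^2$ and sum over $a$ and $b$.
The sum over $a$ is $\sum_a (\xi_a^\Tr x)^2/(h_a^2+t)^2 = -u'(t)$.
By the Sherman--Morrison formula, the sum over $b$ is
\[
\sum_b \frac{t\, (\eta_b^\Tr e_i)^2}{h_b^2 + t} = 1 - \lambda_i^2 g_i^\Tr R(t) g_i = \frac{1}{1 + v(t)}.
\]
Thus
\[
\nu(x e_i^\Tr)^2 \le 8 \int_{t_0}^\infty t^{1/p}\, \frac{-u'(t)}{1 + v(t)}\, dt.
\]
Suppose that $\theta \ge 1$ satisfies $u(t) \le \theta v(t)$ for all $t > t_0$.
Then $1/(1+v) \le \theta/(1+u)$.
We also have $t \le \nrm{x}^2/u(t)$.
If $j \le D$, then $\lambda_j^2 g_j^\Tr R g_j \le 1$, so that $u \le (\lambda_i/\lambda_j)^2$.
Changing variables from $t$ to $u$, we obtain
\begin{equation}
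\label{eq:log}
\nu(x e_i^\Tr)^2 \le 8 \theta \nrm{x}^{2/p} \int_0^{(\lambda_i/\lambda_j)^2} \frac{u^{-1/p}}{1+u}\, du
\le 8 \theta \sigma_i^2 \nrm{g_j}^{2/p} (2 + \Lambda_{ij}).
\end{equation}

\emph{Step 3: a choice of $\theta$.}
For $\zeta \in \R^M$, let $m_n(\zeta) = (\zeta_1^2 + \dots + \zeta_n^2)/n$.
If $r_1 \ge \dots \ge r_M > r_{M+1} = 0$, summation by parts shows that $\sum_a r_a \zeta_a^2 / \sum_a r_a$ is an average of the $m_n(\zeta)$, with weights proportional to $n (r_n - r_{n+1})$.

Let $\zeta$ be the coordinates of $g_i$ in an eigenbasis of $R_i$, and $\zeta'$ those of $g_j$ in an eigenbasis of $R_{ij}$, both ordered by decreasing eigenvalue.
These bases can be chosen not to depend on $t$, nor on the vector being expanded.
So each of $\zeta, \zeta'$ is standard Gaussian.
Define
\[
\alpha = \max_{n \ge 1} m_n(\zeta'), \qquad \beta = \min_{n \ge n_0} m_n(\zeta),
\]
with $n_0 = 3$ if $k \ge 2$ and $n_0 = 2$ if $k = 0$.

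The matrix $R_{ij} - R_i$ is positive semidefinite, with rank at most one and norm at most $1/t$.
Also, $1/t$ is an eigenvalue of $R_i$.
Hence
\[
g_j^\Tr R g_j \le g_j^\Tr R_{ij} g_j \le \alpha \tr R_{ij} \le 2 \alpha \tr R_i.
\]
We claim that $g_i^\Tr R_i g_i \ge \frac12 \beta \tr R_i$ for $t > t_0$.
If $k \ge 2$, the three largest eigenvalues of $R_i$ all equal $1/t$, so only indices $n \ge 3$ receive weight.
If $k = 0$, the largest is $1/t$ and the second largest is at least $1/(t + h_{M-1}^2) \ge 1/(2t)$.
Lowering the largest to the second largest loses at most half of the trace, and then only indices $n \ge 2$ receive weight.
This proves the claim, and we may take $\theta = 1 + 4\alpha/\beta$.

\emph{Step 4: moments.}
The averages $m_n$ form a reverse martingale, and $(1/m_n)_{n \ge 3}$ is a reverse submartingale.
The variable $1/m_3$ has finite moments of every order below $3/2$.
Doob's maximal inequality gives
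\[
\E \alpha^8 \le C, \qquad \E \max_{n \ge 3} m_n^{-4/3} \le C.
\]
For $k \ge 2$, this shows that $\E (w/\beta)^{4/3} \le C$.

For $k = 0$ we must also treat $n = 2$.
Here $\lvert \zeta_1 \rvert$ is the distance from $g_i$ to the span of the other columns of $\Gamma$, so $\zeta_1^{-2} = [(\Gamma^\Tr \Gamma)^{-1}]_{ii}$.
Let $\rho = \zeta_1^{-2}/\omega$.
Given the singular values of $\Gamma$, the variable $\rho$ is a fixed convex combination of $D z_1^2, \dots, D z_D^2$, where $z$ is uniform on the unit sphere.
So its conditional mean is $1$, and each of its conditional moments is bounded independently of $D$.
Since $m_2 \ge \zeta_1^2/2$,
\[
(w / m_2)^{4/3} \le m_2^{-8/9} (2\rho)^{4/9}.
\]
The variable $1/m_2$ has finite moments of every order below $1$.
By H\"older's inequality, we again have $\E (w/\beta)^{4/3} \le C$.
Next, H\"older's inequality gives $1 \le \E[\rho^{1/3} \mid \omega]^{3/5}\, \E[\rho^2 \mid \omega]^{2/5}$, so $\E[\rho^{1/3} \mid \omega] \ge c$.
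Hence $c\, \E \omega^{1/3} \le \E \lvert \zeta_1 \rvert^{-2/3} \le C$, which proves $\E w^{-1} \le C$.

In both cases, H\"older's inequality with exponents $8$, $4/3$, $8$ and~\eqref{eq:cond} give $\E [w \theta (\nrm{g_j}/s_-)^{2/p}] \le C$.
With~\eqref{eq:log}, this proves~\eqref{eq:rankone}.

\emph{Step 5: elementary directions.}
Since $p$ is odd, $W = G X^\Tr X X^\Tr \cdots X^\Tr$, with $p$ factors after $G$.
We apply the product rule in three kinds of subspaces.
\begin{enumerate}
\item $Z$ is supported on the diagonal.
Then $\dot W = WS$ with $S = \operatorname{diag}(p Z_{ii}/\sigma_i)$.
By~\eqref{eq:nu} and~\eqref{eq:inside}, $\mathcal{Q}(Z) \le C p^2 \fro{Z}^2$.

\item $Z$ is supported on one entry $(i,j)$ with $j > D$.
Then $\dot W = (Z_{ij}/\sigma_i) \lambda_i g_j e_i^\Tr$.
By~\eqref{eq:nu} and~\eqref{eq:rankone}, $\mathcal{Q}(Z) \le C p \fro{Z}^2$.

\item $Z$ is supported on $(i,j)$ and $(j,i)$ with $i < j \le D$.
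Let $\delta = 1 - \sigma_j/\sigma_i$ and $q = \sum_{r=0}^{p-1} (1-\delta)^r \le \min(p, 1/\delta)$.
Then
\[
\dot W = a\, \lambda_i g_j e_i^\Tr + a'\, W e_i e_j^\Tr, \qquad \lvert a \rvert, \lvert a' \rvert \le q \fro{Z} / \sigma_i,
\]
with $a, a'$ deterministic.
We have $\Lambda_{ij} = p \min\{1, -2\log(1-\delta)\} \le 4 p \delta$.
By~\eqref{eq:nu}, \eqref{eq:inside} and~\eqref{eq:rankone}, $\mathcal{Q}(Z) \le C q^2 (1 + p\delta) \fro{Z}^2 \le C p^2 \fro{Z}^2$.
\end{enumerate}
These subspaces form an orthogonal decomposition of $\R^{D \times N}$.
It remains to show that they are also orthogonal for the quadratic form $\mathcal{Q}$.
Let $J$ be an $N \times N$ diagonal sign matrix with leading $D \times D$ block $J_D$.
Then $J_D X J = X$.
Replacing $Z$ by $J_D Z J$ therefore has the same effect on $\fro{\dot U X}$ as replacing $G$ by $GJ$.
The latter changes neither $w$ nor the law of $G$, so $\mathcal{Q}(J_D Z J) = \mathcal{Q}(Z)$.
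The map $Z \mapsto J_D Z J$ fixes the diagonal subspace and multiplies the subspace indexed by $\{i,j\}$ by $J_{ii} J_{jj}$.
Averaging over $J$ removes all cross terms, which proves the first claim.
If $ZX^\Tr = 0$, only the second kind of subspace occurs.
\end{proof}

We now integrate this bound and account for the jumps.

\begin{lemma}
\label{lem:path}
Let $(X_s)_{s \in [0,1]}$ be a real-analytic path of rank-$D$ matrices, of length $\ell = \int_0^1 \fro{\dot X_s}\, ds$.
Then $\fro{\Phi(X_0) - \Phi(X_1)}$ has mean at most $Cp\ell$ if $k = 0$, and root mean square at most $Cp\ell$ if $k \ge 2$.
If $\dot X_s X_s^\Tr = 0$ for all $s$, then $p$ can be replaced by $\sqrt{p}$.
\end{lemma}

\begin{proof}
Choose a smooth orthonormal basis $V_s \in \R^{N \times D}$ of the row space of $X_s$.
By solving a linear differential equation in $\mathcal{O}_D$, we can arrange that $V_s^\Tr \dot V_s = 0$.
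Write $X_s^\Tr = V_s A_s$ and $\Gamma_s = G V_s$.
Then $W_s = \Gamma_s (A_s A_s^\Tr)^{(p-1)/2} A_s$ has the same rank as $\Gamma_s$.

Consider the triples $(s, \mathcal{K}, G)$ in which $\mathcal{K}$ is an $r$-dimensional subspace of $\ker \Gamma_s$.
They form a manifold of dimension $MN + 1 - r(k+r)$.
Its projection to the $G$ coordinate is a null set when $r(k+r) \ge 2$.
So, almost surely, $W_s$ has full rank for all $s$ if $k \ge 2$, and has nullity at most one for all $s$ if $k = 0$.

Wherever $W_s$ has full rank, $\fro{\dot \Phi} \le \fro{\dot U X_s} + \fro{\dot X_s}$.
For $k \ge 2$, the claim follows from Lemma~\ref{lem:local} and Minkowski's integral inequality.

Let $k = 0$.
Almost surely, the analytic function $\det W_s$ has finitely many zeros, none at the endpoints.
The variation of $\Phi$ between zeros has the required expectation, because $\E \fro{\dot U X_s} \le (\E w^{-1})^{1/2} \mathcal{Q}(\dot X_s)^{1/2}$.
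We show that the jumps at the zeros have expected total size at most $C\ell$.

Let $\tau(s)$ be the smallest singular value of $\Gamma_s$, with left and right singular vectors $y$ and $z$.
At a zero, let $v$ be a unit null vector of $W_s$.
All limit points of $U$ at this zero agree on $v^\perp$, so the jump of $\Phi$ is at most $2 \nrm{X_s^\Tr v} = 2\nrm{A_s v}$.
The vector $(A_s A_s^\Tr)^{(p-1)/2} A_s v$ is a multiple of $z$, and since $\nrm{v} = 1$ its norm is $1/\nrm{(A_s A_s^\Tr)^{-p/2} z}$.
By Jensen's inequality this norm is at least $\nrm{A_s v}^p$.
So the jump is at most
\[
b(s) \doteq 2 \nrm{(A_s A_s^\Tr)^{-p/2} z}^{-1/p}.
\]
The function $b$ is continuous near each zero.
There, for small $\varepsilon$, the Lipschitz function $\tau$ goes from $\varepsilon$ to $0$ and back.
Hence
\begin{equation}
\label{eq:rice}
\sum_{s:\, \tau(s) = 0} b(s) \le \liminf_{\varepsilon \to 0} \frac{1}{2\varepsilon} \int_0^1 \mathbf{1}\{\tau \le \varepsilon\}\, \lvert \dot \tau \rvert\, b \; ds.
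\end{equation}

Fix $s$.
Almost surely $\dot \tau = y^\Tr G \dot V_s z$.
The matrix $G \dot V_s$ is independent of $\Gamma_s$, so $\E[\lvert \dot\tau \rvert \mid \Gamma_s] \le \nrm{\dot V_s z}$.
Up to sign, $z$ is uniform on the sphere and independent of $\tau$.
By~\eqref{eq:tail}, $\Pr[\tau \le \varepsilon] \le e \sqrt{D}\, \varepsilon$.
From $\dot V_s A_s = (I - V_s V_s^\Tr) \dot X_s^\Tr$ we get
\[
\E \nrm{\dot V_s z}^2 \le \frac{\fro{\dot X_s}^2}{D\, \sigma_D(X_s)^2}.
\]
Keeping only the smallest singular direction of $A_s$ in the definition of $b$ gives
\[
\E b^2 \le 4 \sigma_D(X_s)^2\, \E \lvert z_1 \rvert^{-2/p} \le C D^{1/p} \sigma_D(X_s)^2 \le C \sigma_D(X_s)^2.
\]
Here we used $\E \lvert z_1 \rvert^{-2/p} = \E \lvert g_1 \rvert^{-2/p} / \E \nrm{g}^{-2/p}$ for a standard Gaussian $g \in \R^D$, and $p \ge \log D$.
By the Cauchy--Schwarz inequality, the integrand in~\eqref{eq:rice} has expectation at most $C \varepsilon \fro{\dot X_s}$.
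Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:path} to the segment of Section~\ref{app:tools}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:cond} and~\ref{thm:wide}}
\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Let $\hat X = (XX^\Tr)^{-1/2} X$, and define $\hat Y$ likewise.
For $p = 0$ we have $U_X = U_{\hat X}$, so $\Phi(X) = \Phi(\hat X) \lvert X \rvert$.
Since $\Phi(\hat Y)$ has operator norm one, \eqref{eq:ay} gives
\begin{equation}
\label{eq:white}
\fro{\Phi(X) - \Phi(Y)} \le \sigma_1(X) \fro{\Phi(\hat X) - \Phi(\hat Y)} + \sqrt{2}\, d(X,Y).
\end{equation}
Let $\vartheta_i \in [0, \pi/2]$ be the principal angles between the two row spaces.
After orthogonal transformations on the left, $\hat X$ has rows $v_i$ and $\hat Y$ has rows $v_i \cos \vartheta_i + v_i' \sin \vartheta_i$.
Here the $v_i$, together with the $v_i'$ for which $\vartheta_i > 0$, are orthonormal.
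Replacing $\vartheta_i$ by $s \vartheta_i$ defines a path of whitened embeddings with $\dot X_s X_s^\Tr = 0$.
Its length is
\[
\Big(\sum_i \vartheta_i^2\Big)^{1/2} \le \frac{\pi}{2} \fro{\hat X (I - \hat Y^\Tr \hat Y)}
\le \frac{\pi \fro{X (I - \hat Y^\Tr \hat Y)}}{2 \sigma_D(X)} \le \frac{\pi\, d(X,Y)}{2 \sigma_D(X)},
\]
where the last step uses $Y(I - \hat Y^\Tr \hat Y) = 0$.
On whitened inputs, Algorithm~\ref{alg:layer} does not depend on $p$.
So Lemma~\ref{lem:path} applies to this path with factor $C\sqrt{L}$, and~\eqref{eq:white} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Fix a pair $X, Y$ and a subspace of dimension $\min(2D,N)$ that contains both row spaces.
Let $s_\pm$ be the extreme singular values of $G$ on this subspace, and let $\kappa = s_+/s_-$.
We show that
\begin{equation}
\label{eq:det}
\fro{\Phi(X) - \Phi(Y)} \le \sqrt{1 + \kappa^4}\; d(X,Y).
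\end{equation}
The theorem then follows from the concentration of $s_\pm$ and a union bound over the pairs.

By continuity within the subspace, we may assume that both ranks are $D$ and use the segment of Section~\ref{app:tools}.
Write $X$ for a point on the segment and $Z$ for its velocity.
Since $ZX^\Tr$ is symmetric and $U^\Tr \dot U$ is antisymmetric,
\[
\fro{\dot \Phi}^2 = \fro{\dot U X + U Z}^2 = \fro{\dot U X}^2 + \fro{Z}^2.
\]
Decompose $\dot W = G Z^\Tr = WA + E$, where $WA$ is the orthogonal projection of $\dot W$ onto $\{WA : A^\Tr = -A\}$.
Accordingly $\dot U = UA + \dot U_E$, where $\dot U_E$ is the derivative in direction $E$.

The matrix $W^\Tr E$ is symmetric, so $h_a E_{ab} = h_b E_{ba}$ and $(E_{ab} - E_{ba})^2 \le E_{ab}^2 + E_{ba}^2$.
By~\eqref{eq:polar}, $\fro{\dot U_E H} \le \fro{E} \le s_+ \fro{Z}$.
As $H^2 \succeq s_-^2 XX^\Tr$, we get $\fro{\dot U_E X} \le \kappa \fro{Z}$.

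For the other term, $\langle Z^\Tr, X^\Tr A \rangle = 0$.
We may therefore subtract $\frac12(s_+^2 + s_-^2) I$ from $G^\Tr G$ in the inner product below:
\[
s_-^2 \fro{X^\Tr A}^2 \le \fro{WA}^2 = \langle G Z^\Tr, G X^\Tr A \rangle \le \tfrac12 (s_+^2 - s_-^2) \fro{Z} \fro{X^\Tr A}.
\]
Thus $\fro{UAX} \le \frac12 (\kappa^2 - 1) \fro{Z}$.
Since $\kappa + \frac12(\kappa^2 - 1) \le \kappa^2$, we have $\fro{\dot U X} \le \kappa^2 \fro{Z}$.
Integrating along the segment proves~\eqref{eq:det}.
\end{proof}

\subsection{Tightness of the upper bounds}
\label{app:lower}

The next proof applies the quadrilateral identity at every scale, as in the classical arguments of \citet{enflo} and \citet{newman}.
The gain at each scale comes from a rank argument.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $D$-element set $S \subseteq [N]$, let $X_S$ have rows $e_i^\Tr$, $i \in S$.
Fix any isometries, and write $\Phi_S = U_{X_S} X_S$.
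Then $\nrm{\Phi_S v}^2 = \sum_{i \in S} v_i^2$ for all $v \in \R^N$.
Say that $S, S'$ are at distance $\ell$ if $\lvert S \setminus S' \rvert = \ell$.
In that case $d(X_S, X_{S'})^2 = 2\ell$.
Let $\phi(\ell) \ge 2\ell$ be the average of $\fro{\Phi_S - \Phi_{S'}}^2$ over pairs at distance $\ell$.
The pairs in the theorem are those at distance one, so we must bound $\phi(1)/2$.
We may assume $D \ge 3$, and we claim that
\begin{equation}
\label{eq:scale}
4 \phi(\ell) - 2 \phi(2\ell) \ge \frac{\max(\ell - k, 0)}{48} \qquad \text{for } 1 \le \ell \le D/3.
\end{equation}

Choose uniformly a set $A \subseteq [N]$ of size $D + 2\ell$, and disjoint subsets $B_0, \dots, B_4 \subseteq A$ of size $\ell$.
For $a \ne b$, let $F_{ab} = \Phi_{A \setminus (B_a \cup B_b)}$.
For distinct $a, a', b, b'$, consider the quadrilateral $F_{ab}, F_{ab'}, F_{a'b'}, F_{a'b}$.
Its sides are uniform pairs at distance $\ell$, and its diagonals are uniform pairs at distance $2\ell$.
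The squared norm of the alternating sum of the vertices equals the sum of the squared sides minus the sum of the squared diagonals.
So
\begin{equation}
\label{eq:quad}
\E \fro{F_{ab} - F_{ab'} - F_{a'b} + F_{a'b'}}^2 = 4\phi(\ell) - 2\phi(2\ell).
\end{equation}
For each of the three partitions $\pi = \{b,c\} \cup \{b',c'\}$ of $\{1,2,3,4\}$, fix a labeling and put
\[
P_\pi = F_{0b} + F_{0c} - F_{0b'} - F_{0c'}, \qquad Q_\pi = F_{bc} - F_{b'c'}.
\]
Their difference is a sum of two alternating sums:
\[
P_\pi - Q_\pi = (F_{0b} - F_{0b'} - F_{cb} + F_{cb'}) + (F_{0c} - F_{0c'} - F_{b'c} + F_{b'c'}).
\]
By~\eqref{eq:quad},
\begin{equation}
\label{eq:twelve}
\E \sum_\pi \fro{P_\pi - Q_\pi}^2 \le 12 \big(4\phi(\ell) - 2\phi(2\ell)\big).
\end{equation}

Let $\mathcal{K}$ be the space of vectors supported on $A \setminus B_0$ and annihilated by $F_{01} + F_{02} + F_{03} + F_{04}$.
This matrix has $M$ rows, so $\dim \mathcal{K} \ge D + \ell - M = \ell - k$.
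Take a unit vector $v \in \mathcal{K}$, and let $\mu \in [0,1]$ be the sum of $v_i^2$ over $B_1 \cup \dots \cup B_4$.
The four vectors $F_{0b} v$ sum to zero.
The sign patterns of the three $P_\pi$ and the all-ones pattern are mutually orthogonal, so
\[
\sum_\pi \nrm{P_\pi v}^2 = 4 \sum_{b=1}^4 \nrm{F_{0b} v}^2 = 16 - 4\mu.
\]
On the other hand,
\[
\sum_\pi \nrm{Q_\pi v}^2 \le 2 \sum_{1 \le b < c \le 4} \nrm{F_{bc} v}^2 = 12 - 6\mu.
\]
By the triangle inequality,
\[
\Big( \sum_\pi \nrm{(P_\pi - Q_\pi) v}^2 \Big)^{1/2} \ge \sqrt{16 - 4\mu} - \sqrt{12 - 6\mu} \ge 4 - \sqrt{12} > \frac12.
\]
Summing the squares over an orthonormal basis of $\mathcal{K}$ and using~\eqref{eq:twelve} proves~\eqref{eq:scale}.

Divide~\eqref{eq:scale} by $4\ell$.
The difference $\phi(\ell)/\ell - \phi(2\ell)/(2\ell)$ is nonnegative, and it is at least $1/384$ when $\ell \ge 2(k+1)$.
The interval $[2(k+1), D/3]$ contains at least $\log_2 (D/(12(k+1)))$ powers of two.
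Summing over all powers of two up to $D/3$ gives
\[
\phi(1) \ge 2 + \frac{1}{384} \log_2 \frac{D}{12(k+1)}.
\]
This is the stated inequality.
For a randomized layer, take expectations over the seed and recall that distortion is always at least one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:top}]
Let $n \le N - D$.
For $v$ in the unit sphere $S^n$ of $\operatorname{span}(e_D, \dots, e_{D+n})$, let $X_v$ have rows $e_1, \dots, e_{D-1}, v$, and put $U_v = \Phi(X_v) X_v^\Tr$.
We have $X_{-v} = J X_v$ with $J = \operatorname{diag}(1, \dots, 1, -1)$.
Finite distortion forces $\Phi(X_{-v}) = \Phi(X_v)$, that is, $U_{-v} = U_v J$.

Any continuous family of rank-$D$ matrices with this symmetry requires $k \ge n$.
Indeed, its column spaces form a subbundle of the trivial rank-$M$ bundle over $\R P^n$, isomorphic to the sum of a trivial bundle and the tautological line bundle.
The orthogonal complement has rank $k$.
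Its total Stiefel--Whitney class is $(1+a)^{-1} = 1 + a + \dots + a^n$, where $a$ generates the mod-2 cohomology ring \citep[\S 4]{milnor}.
As $a^n \ne 0$, we get $k \ge n$.
Taking $n = N - D$ proves the deterministic claim.

For the randomized claim, take $n = 2$.
Finite RMS distortion makes $v \mapsto U_v$ a Lipschitz map into the Hilbert space of square-integrable random matrices.
It therefore has a square-integrable weak gradient.
By Fubini's theorem, almost every realization lies in the Sobolev space $H^1(S^2)$ and, for almost all $v$, has orthonormal columns and the required symmetry.
Following \citet{schoen}, average one such realization over spherical caps of radius $r$.
The result is continuous and has the same symmetry.
By the Poincar\'e inequality in dimension two, its squared distance from the set of matrices with orthonormal columns is at most $C \int_{\text{cap}} \fro{\nabla U}^2$.
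This tends to zero uniformly as $r \to 0$.
For small $r$ the averaged family thus has rank $D$ everywhere, and so $k \ge 2$.
\end{proof}

\end{document}
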